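# A short proof of semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bin, Notarnicola and Parisini proved that the discrete-time Arrow-Hurwicz-Uzawa algorithm is semiglobally exponentially stable for feasible problems with a strongly convex $C^2$ cost and convex $C^2$ constraints whose active gradients are linearly independent at the optimum. We give a short, self-contained proof under the same assumptions. It adds two one-step inequalities to obtain a quadratic Lyapunov function that does not depend on the stepsize $\gamma$. For each compact set of initial conditions and all sufficiently small $\gamma$, the squared error after $t$ iterations is at most $2(1-\kappa\gamma)^t$ times its initial value, with $\kappa>0$ independent of $\gamma$.

**Keywords** Convex programming · Primal-dual algorithm · Exponential stability · Detectability

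**Mathematics Subject Classification** 90C25 · 37N40 · 93C55

## 1 Introduction

### 1.1 Problem overview and literature review

This article concerns the iteration

$$
x^{t+1}=x^t-\gamma\big(\nabla f(x^t)+\nabla g(x^t)\lambda^t\big),\qquad x^0\in\mathbb R^n, \tag{1a}
$$

$$
\lambda^{t+1}=\max\{0,\ \lambda^t+\gamma g(x^t)\},\qquad \lambda^0\in(\mathbb R_{\ge0})^r, \tag{1b}
$$

with constant stepsize $\gamma>0$. It goes back to Arrow, Hurwicz and Uzawa [1], and it seeks a minimizer and a Lagrange multiplier of

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,r. \tag{2}
$$

Local convergence results for first-order Lagrangian methods are classical [2, Sect. 4.4]. Bin, Notarnicola and Parisini [3, Theorem 1] obtained a nonlocal result. Under the assumptions recalled in Sect. 2.1, the optimal primal-dual pair is exponentially stable from any prescribed compact set, once $\gamma$ is small enough. They also showed that, in general, no single stepsize works for all initial conditions [3, Sect. 1.2]. Their Lyapunov function has a nonlinear cross term weighted by $\gamma$. Its analysis takes eight lemmas and twelve stepsize thresholds, treats two regions of the state space separately, and joins a local rate to an entrance-time estimate.

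Ren et al. [10] extended the result to a distributed algorithm. Li et al. [7, Theorem 4.1] combined a similar cross term with the invariance principle to prove semiglobal convergence for games under Slater's condition; that theorem gives no rate.

Quadratic Lyapunov functions are known for a different method, based on the *augmented* Lagrangian. In continuous time, Qu and Li [9] treated affine constraints, and Tang, Qu and Li [11] treated convex ones. Meng and Li [8] studied the discrete-time augmented method. We are not aware of an earlier short proof of the exponential bound for (1).

### 1.2 Contributions

We prove [3, Theorem 1] in full from two short lemmas. There is one stepsize threshold, and the Lyapunov function contracts by a fixed factor from the first iteration on. Boundedness, convergence and the rate therefore follow from a single induction. Beyond elementary analysis, the only external result used is the existence of a Lagrange multiplier.

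The proof also improves the dependence of the estimate on $\gamma$. Moreover, it still works when linear independence is weakened to existence and uniqueness of the multiplier. Both points are made precise in Sect. 3.

### 1.3 A detectability approach

We regard (1) as a system whose output $y$ consists of the primal error and the multipliers of the inactive constraints.

The first step shows that the squared distance to the optimum dissipates $|y|^2$, up to a term of order $\gamma^2$. The slack of the inactive constraints lets us insert a damping term into the fixed-point equation of the optimal multiplier without changing its validity. We can then discard the projection in (1b) and retain the damping, with no need to ask when the projection acts.

The second step shows that the rest of the error is detectable from $y$. A linear function $w$ of the error obeys $w^+=(1-\gamma)w+O(\gamma|y|)$, and $(y,w)$ determines the error. Adding a multiple of $|w|^2$ to the squared distance gives the Lyapunov function.

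Several ingredients have precedents. The monotonicity inequality (10) and the use of nonexpansiveness are standard; compare [3, Lemma 3] and [7, Sect. 4]. Both [3] and [11] separate active from inactive constraints and draw dissipation from the slack. Expanding $|w|^2$ produces a cross term with constant coefficients, as in [9, 11]. The variable $w$ resembles the tracking errors used for bilinear and equality-constrained problems in [4, 6]. Adding a detectability function to a dissipated quantity is a familiar device in control; see, e.g., [5]. The simplification here comes from the perturbed fixed-point identity (9) and the recursion (12) for $w$.

### 1.4 Organization and notation

*Organization.* Section 2 gives the assumptions, Sect. 3 the main result, and Sect. 4 its proof. The Appendix proves the extension to unique multipliers.

*Notation.* We write $\langle\cdot\mid\cdot\rangle$ for the Euclidean inner product, and $|\cdot|$ for its norm and the induced matrix norm. Vector inequalities and maxima are componentwise. The matrix $\nabla g(x)\in\mathbb R^{n\times r}$ has columns $\nabla g_i(x)$. A superscript $+$ denotes the value of a quantity after one iteration.

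## 2 The framework

### 2.1 Standing assumptions and optimality conditions

The hypotheses are those of [3].

**Assumption 1** The function $f$ is strongly convex, each $g_i$ is convex, all these functions are of class $C^2$, and (2) is feasible.

The cost is then coercive and strictly convex, and the feasible set is nonempty, closed and convex. Hence (2) has a unique solution $x^\star$. Let

$$
\mathrm A:=\{i: g_i(x^\star)=0\},\qquad \mathrm I:=\{i:g_i(x^\star)<0\}.
$$

Either set may be empty.

**Assumption 2** The gradients $\nabla g_i(x^\star)$, $i\in\mathrm A$, are linearly independent.

Let $L(x,\lambda):=f(x)+\langle\lambda\mid g(x)\rangle$, and let $\nabla L$ denote its gradient in $x$. Under Assumptions 1 and 2, the Karush-Kuhn-Tucker theorem [2, Prop. 3.3.1] gives a unique $\lambda^\star\in\mathbb R^r$ such that

$$
\nabla L(x^\star,\lambda^\star)=0,\qquad \lambda^\star\ge0,\qquad \lambda_i^\star=0\quad\forall i\in\mathrm I. \tag{3}
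$$

Let $c>0$ be a strong convexity modulus of $f$. Since the $g_i$ are convex, for all $\lambda\ge0$ and $u,v\in\mathbb R^n$,

$$
L(v,\lambda)\ge L(u,\lambda)+\langle v-u\mid\nabla L(u,\lambda)\rangle+\frac c2|v-u|^2. \tag{4}
$$

### 2.2 Optimality and equilibria

In terms of the state $z:=(x,\lambda)$, Algorithm (1) reads

$$
x^+=x-\gamma\nabla L(x,\lambda),\qquad \lambda^+=\max\{0,\ \lambda+\gamma g(x)\}. \tag{5}
$$

Its solutions satisfy $\lambda^t\ge0$ for all $t$. By (3) and feasibility of $x^\star$, the point $z^\star:=(x^\star,\lambda^\star)$ is an equilibrium for every $\gamma>0$.

## 3 Main result

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\Xi_0\subseteq\mathbb R^n\times(\mathbb R_{\ge0})^r$ be compact. There exist $\bar\gamma,\kappa\in(0,1)$ such that, for every $\gamma\in(0,\bar\gamma)$, every solution of (5) with $z^0\in\Xi_0$ satisfies*

$$
\forall t\in\mathbb N,\qquad |z^t-z^\star|^2\le 2(1-\kappa\gamma)^t\,|z^0-z^\star|^2. \tag{6}
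$$

Taking square roots gives the bound $|z^t-z^\star|\le\sigma\mu^t|z^0-z^\star|$ of [3, Theorem 1], with

$$
\sigma=\sqrt2,\qquad \mu=\sqrt{1-\kappa\gamma}\in(0,1).
$$

In the estimates of [3, Sect. 3], $\sigma$ is unbounded and $1-\mu$ has order $\gamma^2$ as $\gamma\to0$. Here $\sigma$ is constant and $1-\mu$ has order $\gamma$. This order cannot be improved in general. For $f(x)=x^2/2$, $g(x)=x-1$ and $\gamma\in(0,1)$, we have $z^\star=0$, and $z^t=((1-\gamma)^t,0)$ is a solution.

The following extension is proved in the Appendix and is not needed for Theorem 1.

**Proposition 1** *Theorem 1 remains true if Assumption 2 is replaced by the requirement that exactly one $\lambda^\star$ satisfies (3).*

Uniqueness cannot be dropped, because a second multiplier would give a second equilibrium of (5).

## 4 Proof of Theorem 1

### 4.1 Preliminary definitions

For $v\in\mathbb R^r$, let $v_{\mathrm A}\in\mathbb R^r$ be obtained by setting to zero the entries outside $\mathrm A$, and let $v_{\mathrm I}:=v-v_{\mathrm A}$. Write $\tilde z=(\tilde x,\tilde\lambda):=z-z^\star$ and $G:=\nabla g(x^\star)$. By (3), $\tilde\lambda_{\mathrm I}=\lambda_{\mathrm I}$. Define two linear functions of $\tilde z$:

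$$
y:=(\tilde x,\tilde\lambda_{\mathrm I}),\qquad w:=\tilde x+G\tilde\lambda_{\mathrm A}.
$$

Choose $R>0$ such that $|\tilde z|\le R$ on $\Xi_0$, and let

$$
\mathscr K:=\{z=(x,\lambda):\ \lambda\ge0,\ |\tilde z|\le2R\}.
$$

Choose $a>0$ so small that

$$
a\le\min\{1,c\},\qquad g_i(x^\star)+2aR\le0\quad\forall i\in\mathrm I. \tag{7}
$$

The map

$$
\Phi(z):=\big(\nabla L(x,\lambda),\ g(x^\star)-g(x)+a\lambda_{\mathrm I}\big)
$$

is $C^1$ and vanishes at $z^\star$. Let $\ell\ge1$ be a Lipschitz constant of $\Phi$ on the compact convex set $\mathscr K$, and put $k:=1+\ell+\ell|G|$. None of these objects depends on $\gamma$.

### 4.2 Preparatory lemmas

The first lemma is the dissipation inequality.

**Lemma 1** *In the setting of Sect. 4.1, for all $z\in\mathscr K$ and $\gamma>0$,*

$$
|\tilde z^+|^2\le|\tilde z|^2-2a\gamma|y|^2+\gamma^2\ell^2|\tilde z|^2. \tag{8}
$$

*Proof* We start from the identity

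$$
\lambda^\star=\max\big\{0,\ \lambda^\star+\gamma\big(g(x^\star)+a\lambda_{\mathrm I}\big)\big\}. \tag{9}
$$

For $i\in\mathrm A$, it holds because the term multiplying $\gamma$ vanishes. For $i\in\mathrm I$, we have $\lambda_i^\star=0$ and $\lambda_i\le2R$, so both sides are zero by (7).

Subtract (9) from the dual update in (5). Since $\max\{0,\cdot\}$ is nonexpansive,

$$
|\tilde\lambda^+|\le\big|\tilde\lambda-\gamma\big(g(x^\star)-g(x)+a\lambda_{\mathrm I}\big)\big|.
$$

Together with the primal update and $|\Phi(z)|\le\ell|\tilde z|$, this gives

$$
|\tilde z^+|^2\le|\tilde z-\gamma\Phi(z)|^2\le|\tilde z|^2-2\gamma\langle\tilde z\mid\Phi(z)\rangle+\gamma^2\ell^2|\tilde z|^2.
$$

It remains to show that $\langle\tilde z\mid\Phi(z)\rangle\ge a|y|^2$. By (4) and (3),

$$
\begin{aligned}
\langle\tilde x\mid\nabla L(x,\lambda)\rangle-L(x,\lambda)+L(x^\star,\lambda)&\ge\tfrac c2|\tilde x|^2,\\
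L(x,\lambda^\star)-L(x^\star,\lambda^\star)&\ge\tfrac c2|\tilde x|^2.
\end{aligned}
$$

Their sum is

$$
\langle\tilde x\mid\nabla L(x,\lambda)\rangle+\langle\tilde\lambda\mid g(x^\star)-g(x)\rangle\ge c|\tilde x|^2. \tag{10}
$$

Hence $\langle\tilde z\mid\Phi(z)\rangle\ge c|\tilde x|^2+a|\tilde\lambda_{\mathrm I}|^2\ge a|y|^2$. ∎

The second lemma is the detectability inequality.

**Lemma 2** *In the setting of Sect. 4.1, for all $z\in\mathscr K$ and $\gamma\in(0,1]$,*

$$
|w^+|^2\le(1-\gamma)|w|^2+\gamma k^2|y|^2. \tag{11}
$$

*Proof* By (5), $w^+=w-\gamma\nabla L(x,\lambda)+G(\lambda^+-\lambda)_{\mathrm A}$. Equivalently,

$$
w^+=(1-\gamma)w+\gamma d,\qquad d:=\tilde x-\big(\nabla L(x,\lambda)-G\tilde\lambda_{\mathrm A}\big)+\frac1\gamma G(\lambda^+-\lambda)_{\mathrm A}. \tag{12}
$$

The point $(x^\star,\lambda_{\mathrm A})=z-y$ lies in $\mathscr K$, and (3) gives $\Phi(z-y)=(G\tilde\lambda_{\mathrm A},0)$. The vector $\Phi(z)-\Phi(z-y)$ has norm at most $\ell|y|$. Its first block and the active entries of its second block therefore satisfy

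$$
|\nabla L(x,\lambda)-G\tilde\lambda_{\mathrm A}|\le\ell|y|,\qquad |g(x)_{\mathrm A}|\le\ell|y|.
$$

Since $\lambda\ge0$, the dual update gives $|\lambda_i^+-\lambda_i|\le\gamma|g_i(x)|$ for each $i$, so $|(\lambda^+-\lambda)_{\mathrm A}|\le\gamma\ell|y|$. Thus $|d|\le(1+\ell+\ell|G|)|y|=k|y|$. Now (11) follows from (12) by convexity of $|\cdot|^2$. ∎

### 4.3 The Lyapunov candidate

Define

$$
V(z):=|\tilde z|^2+\beta|w|^2,\qquad \beta:=a/k^2.
$$

Since $|w|\le(1+|G|)|\tilde z|\le k|\tilde z|$ and $a\le1$, every $z\in\mathbb R^n\times\mathbb R^r$ satisfies

$$
|\tilde z|^2\le V(z)\le2|\tilde z|^2. \tag{13}
$$

If $y=0$ and $w=0$, then $\tilde x=0$, $\tilde\lambda_{\mathrm I}=0$ and $G\tilde\lambda_{\mathrm A}=0$, so $\tilde z=0$ by Assumption 2. Hence $a|y|^2+\beta|w|^2$ is a positive definite quadratic form in $\tilde z$. There is therefore $\kappa\in(0,1)$, independent of $\gamma$, such that, for all $z$,

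$$
a|y|^2+\beta|w|^2\ge2\kappa V(z). \tag{14}
$$

### 4.4 Descent and exponential bound

Set $\bar\gamma:=\kappa/\ell^2<1$, and let $\gamma\in(0,\bar\gamma)$. Add $\beta$ times (11) to (8). By (13) and (14), every $z\in\mathscr K$ satisfies

$$
\begin{aligned}
V(z^+)&\le V(z)-\gamma\big(a|y|^2+\beta|w|^2\big)+\gamma^2\ell^2|\tilde z|^2\\
&\le(1-2\kappa\gamma+\gamma^2\ell^2)V(z)\le(1-\kappa\gamma)V(z).
\end{aligned} \tag{15}
$$

Let $z^0\in\Xi_0$. We show by induction that

$$
V(z^t)\le(1-\kappa\gamma)^tV(z^0). \tag{16}
$$

This is clear for $t=0$. If it holds at time $t$, then (13) gives $|\tilde z^t|^2\le V(z^0)\le2R^2$. Since $\lambda^t\ge0$, we have $z^t\in\mathscr K$, and (15) gives (16) at time $t+1$.

Finally, (13) and (16) yield (6). ∎

## 5 Conclusions

Under the assumptions of [3], semiglobal exponential stability of (1) follows from one dissipation inequality and one detectability inequality. The initialization set enters only through two constants: the damping $a$ supplied by the inactive constraints, and the Lipschitz constant $\ell$. Strict complementarity is never used. Second derivatives serve only to provide $\ell$, so locally Lipschitz gradients would suffice. We have not tried to optimize $\bar\gamma$ or to compare its size with the threshold in [3].

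## A Proof of Proposition 1

Once a multiplier satisfying (3) is given, Sect. 4 uses Assumption 2 only to obtain (14), and it applies (14) only at points with $\lambda\ge0$. At such points, $\tilde z$ belongs to the closed cone

$$
C:=\{(\tilde x,\tilde\lambda):\ \tilde\lambda_i\ge0\text{ whenever }\lambda_i^\star=0\}.
$$

Suppose that $\tilde z\in C$ has $y=0$ and $w=0$. Then $\tilde x=0$, $\tilde\lambda_{\mathrm I}=0$ and $G\tilde\lambda=0$. For small $s>0$, the vector $\lambda^\star+s\tilde\lambda$ is nonnegative and therefore satisfies (3). Uniqueness forces $\tilde\lambda=0$.

Thus $a|y|^2+\beta|w|^2$ has a positive minimum on the compact set $\{\tilde z\in C:|\tilde z|=1\}$. By homogeneity and (13), inequality (14) holds for all $\tilde z\in C$ with some $\kappa\in(0,1)$. Section 4.4 then applies unchanged. ∎
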